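\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,mathtools}

\newcommand{\Lap}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cnt}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}[section]
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{The Least Control Energy of Single-Input Laplacian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Paths, antiregular graphs and chains of identical antiregular graphs are known to be Laplacian controllable by one input, but the energy needed to drive them is exponential in the number of vertices. In this work the worst-case control energy is minimized asymptotically over all undirected and unweighted graphs with $N$ vertices and maximum degree at most $\Delta$, where $3\le\Delta<N$. For a control time $T$, put $K=\Delta\min\{1,T/N\}$. It is shown that the minimum is $\exp((\pi^2+o(1))N/\log K)$ as $K\to\infty$, and is $K^{-(2N-1)}e^{O(N)}$ for $K<3$. In particular, with no degree constraint and $T\ge N$, it is $\exp((\pi^2+o(1))N/\log N)$. These estimates are attained by explicit graphs that are driven at one vertex and have diameter $O(\log N/\log\Delta)$, the least possible order. It is also shown that, as $K\to\infty$, every graph attaining the constant $\pi^2$ has degrees that are asymptotically uniform on a logarithmic scale between $\Delta/K$ and $\Delta$.
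\end{abstract}

\end{frontmatter}

\section{Introduction}
Large collections of sensors, vehicles or small generators are often coordinated by a consensus policy, under which each unit compares its state only with those of its neighbors. An operator who has access to one unit may then hope to steer all the others through the network~\cite{rah09}. The designer of such a network has several concerns. A unit can support only a limited number of links, messages should not travel too many hops, and the maneuver must be completed in a given time with a signal of tolerable energy. The rank condition for controllability addresses none of these concerns.

Many graphs are known to be single-input Laplacian controllable. They include paths~\cite{par12}, antiregular graphs~\cite{agu15}, and graphs grown by attaching leaves~\cite{hud16} or by composing smaller controllable graphs~\cite{hsu18}. Hsu and Yang~\cite{hsu19} proved that a chain of identical antiregular graphs is controllable from one vertex. Varying the size of the cells lets the designer exchange maximum degree for diameter, and their eight-vertex experiment suggests that the control energy varies along with these two parameters. This raises the question studied here. For a given number of vertices, maximum degree and control time, what is the least energy that any graph can achieve, and how large a diameter does it require?

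The literature on control energy contains strong obstructions. Pasqualetti, Zampieri and Bullo~\cite{pas14} and Olshevsky~\cite{ols15} bounded the energy of discrete-time networks from below in terms of the location and clustering of eigenvalues. Beckermann and Townsend~\cite{bec17} gave explicit decay estimates that apply to continuous-time Gramians. Yan et al.~\cite{yan15} predicted, from an approximate calculation and numerical experiments on weighted networks, that a single driver needs energy exponential in the number of vertices, with little dependence on the topology. A recent survey is~\cite{bal26}. Matching upper bounds are harder to obtain, since an unweighted graph has no continuous parameter with which to separate its eigenvalues. To our knowledge, neither the optimal exponent nor a family of unweighted graphs with subexponential single-input energy has been reported.

We answer the question asymptotically. Let $\En^*(N,\Delta,T)$ be the least worst-case energy of reaching a unit vector in time $T$. The minimum is over all simple graphs with $N$ vertices and maximum degree at most $\Delta$, and over all binary input vectors. For $3\le\Delta<N$ and $0<T\le\infty$, define
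\begin{equation}\label{def:K}
K:=\Delta\min\{1,T/N\}.
\end{equation}
We prove that, with absolute implied constants,
\begin{equation}\label{eq:law}
\log\En^*(N,\Delta,T)=
\begin{cases}
\dfrac{\pi^2N}{\log K}+O\!\left(\dfrac{N\log\log K}{\log^2K}\right)&\mbox{if $K\ge3$},\\[10pt]
(2N-1)\log(1/K)+O(N)&\mbox{if $K<3$}.
\end{cases}
\end{equation}
The lower bound needs only the average degree to be at most $\Delta$. The upper bound is attained by an explicit graph, driven at one vertex, whose diameter is $O(\log N/\log\Delta)$. No connected graph of maximum degree $\Delta$ has a diameter of smaller order. Thus, to the accuracy of~(\ref{eq:law}), degree and time affect the optimum only through $K$, and a small diameter costs nothing. As $N\to\infty$, subexponential energy is possible exactly when $K\to\infty$. We also show that in this regime the optimal constant forces a log-uniform degree distribution.

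The core of the optimal graph for large $K$ is the chain of~\cite{hsu19}, with cells of orders proportional to $1,1/2,1/3,\dots$ in place of identical cells. These orders spread the eigenvalues uniformly on a logarithmic scale. Copies of the core are then combined through composite graphs, whose controllability was proved by Hsu~\cite{hsu18}. The lower bound for large $K$ is an application of~\cite{bec17}, and the use of Cauchy matrices to study Gramians is classical~\cite{ant02}. The main work lies in the upper bound, where we must control the clustering of eigenvalues at every scale, accurately enough to retain the constant $\pi^2$.

Section~2 collects the definitions and the known results that we use. Section~3 proves the lower bound, constructs the optimal graphs, and derives the degree distribution. Section~4 concludes with some open questions.

\section{Preliminaries}
All graphs are undirected, unweighted and without loops or multiple edges. Logarithms are natural, $\log^+x:=\max\{\log x,0\}$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The letter $C$ denotes a positive absolute constant that may change from line to line. We write $e_i$ for a standard basis vector and $\mathbf{1}_S$ for the indicator of a set $S$.

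The Laplacian matrix of a graph $G$ is $\Lap_G=\mathcal{D}-\mathcal{A}$, where $\mathcal{D}$ is the diagonal degree matrix and $\mathcal{A}$ the adjacency matrix. We drop the subscript when no confusion can arise. Since $0\preceq\Lap\preceq2\mathcal{D}$, the spectrum lies in $[0,2\Delta]$ when all degrees are at most $\Delta$. For an interval $\mathcal{I}$, let $\Cnt_G(\mathcal{I})$ be the number of Laplacian eigenvalues in $\mathcal{I}$, counted with multiplicity. We often use the following consequence of Weyl's inequalities~\cite{horn13}. Adding a positive semidefinite matrix of rank $r$ to a symmetric matrix decreases no eigenvalue, and changes the number of eigenvalues in any interval by at most $r$.

For an $N$-vertex graph and $b\in\{0,1\}^N$, the controlled consensus system and its Gramian are
\begin{equation*}
\dot{x}=-\Lap x+bu(t),\qquad W_T:=\int_0^Te^{-\Lap t}bb^\top e^{-\Lap t}\,dt.
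\end{equation*}
The least value of $\int_0^Tu^2\,dt$ that steers the origin to $x$ is $x^\top W_T^{-1}x$. The worst case over unit vectors is the \emph{control energy}
\begin{equation*}
\En_T(G,b):=1/\lambda_{\min}(W_T).
\end{equation*}
It is nonincreasing in $T$, and $\En_\infty$ denotes its limit. By the Popov-Belevitch-Hautus test, it is finite exactly when no Laplacian eigenvector is orthogonal to $b$. In that case the eigenvalues are simple and $G$ is connected.

For $s>0$, define the discounted Gramian
\begin{equation*}
W^{(s)}:=\int_0^\infty e^{-2st}e^{-\Lap t}bb^\top e^{-\Lap t}\,dt,
\qquad\mbox{so that}\quad W_T\preceq e^{2sT}W^{(s)}.
\end{equation*}
Suppose the system is controllable. Let $0=\lambda_1<\dots<\lambda_N$ be the eigenvalues, and let $b_i$ be the coordinates of $b$ in an orthonormal eigenbasis. In that basis $W^{(s)}$ has entries $b_ib_j/(\lambda_i+\lambda_j+2s)$. Cauchy's determinant formula shows that the $i$th diagonal entry of its inverse is
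\begin{equation}\label{eq:cauchy}
\frac{2(\lambda_i+s)}{b_i^2}\,e^{2U_i},\qquad
U_i:=\sum_{j\ne i}\log\frac{\lambda_i+\lambda_j+2s}{|\lambda_i-\lambda_j|}.
\end{equation}
The norm of the inverse lies between the largest of these entries and $N$ times that entry. We also use the following estimate.

\begin{thm}\label{thm:bt}(\cite[Theorem~2.1, Corollary~3.2 and the remark after it]{bec17}) Let $A$ be a symmetric matrix of order $n$ with spectrum in $[\alpha,\gamma]$, where $0<\alpha<\gamma$. If $AX+XA=cc^\top$ for a vector $c$, then
\begin{equation*}
\lambda_{\min}(X)\le4\exp\left(-\frac{\pi^2(n-1)}{\log(4\gamma/\alpha)}\right)\|X\|.
\end{equation*}
\end{thm}

The antiregular graph $A_k$ has vertices $1,\dots,k$, with distinct $i$ and $j$ adjacent when $i+j\le k+1$. For $k\ge2$, vertex $1$ is dominating, vertex $k$ is terminal, and $\kappa:=\lceil k/2\rceil$ is a degree-repeating vertex. The Laplacian eigenvalues are $\{0,1,\dots,k\}\setminus\{\kappa\}$. A unit eigenvector $\phi_\nu$ for the eigenvalue $\nu\ne0$ is obtained by normalizing
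\begin{equation}\label{eq:anti}
\mathbf{1}_{S_\nu}-|S_\nu|\,e_{k+1-\nu},\qquad
S_\nu:=\begin{cases}\{\nu+1,\dots,k-\nu\}&\mbox{if $\nu<\kappa$},\\
\{k+2-\nu,\dots,\nu\}&\mbox{if $\nu>\kappa$};\end{cases}
\end{equation}
see~\cite{mer98,agu15}, or check directly. The unit eigenvector $\phi_0$ is constant. Every eigenvector satisfies $|\phi_\nu(\kappa)|\ge1/k$.

For $k\ge4$, the numbers $\phi_{\kappa-1}(\kappa)^2$ and $\phi_{\kappa+1}(\kappa)^2$ are $1/2$ and $1/6$ in some order. We call the eigenvalues other than $0,1,k$ \emph{local}. Their eigenvectors span the vectors that vanish at vertices $1$ and $k$ and have zero sum. The vectors $\phi_0,\phi_1,\phi_k$ are constant on $\{2,\dots,k-1\}$.

\section{Main Results}
Throughout this section $3\le\Delta<N$ are integers, $0<T\le\infty$, and $K$ is given by~(\ref{def:K}). We begin with the lower bound. The first lemma says that a spectral window containing many eigenvalues is expensive.

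\begin{lem}\label{lem:window}
Suppose an $N$-vertex graph $G$ has $n\ge1$ Laplacian eigenvalues in $[\alpha,\gamma]$, where $0<\alpha<\gamma$. For every binary $b$ and every $s\ge0$,
\begin{equation*}
\log\En_T(G,b)\ge\frac{\pi^2(n-1)}{\log\left(4\frac{\gamma+s}{\alpha+s}\right)}-2sT-\log\frac{2N}{\alpha+s},
\end{equation*}
where $sT$ is read as $0$ if $s=0$.
\end{lem}
\begin{pf}
Let $A$ be the restriction of $\Lap+sI$ to the span of the $n$ eigenvectors, and let $c$ be the projection of $b$ onto this span. The matrix $X:=\int_0^\infty e^{-At}cc^\top e^{-At}dt$ satisfies $AX+XA=cc^\top$ and $\|X\|\le N/(2\alpha+2s)$. For finite $T$, the compression of $W_T$ to the span is at most $e^{2sT}X$. Hence $\lambda_{\min}(W_T)\le e^{2sT}\lambda_{\min}(X)$, and Theorem~\ref{thm:bt} applies. The case $T=\infty$ follows by a limit.
\end{pf}

\begin{lem}\label{lem:tails}
Let $G$ be a connected $N$-vertex graph of average degree at most $\Delta$, and let $q\ge2$ be an integer. At most $2N/q+1$ Laplacian eigenvalues lie outside $[q^{-2},q\Delta]$.
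\end{lem}
\begin{pf}
The trace of $\Lap$ is at most $N\Delta$, so at most $N/q$ eigenvalues exceed $q\Delta$.

Take a rooted spanning tree. While at least $q$ vertices remain, mark a deepest vertex whose subtree has at least $q$ vertices, and delete that subtree. If any vertices remain at the end, mark the root. At most $N/q+1$ vertices are marked. Each component $Z$ of the original tree minus the marked vertices has fewer than $q$ vertices, and its top vertex has a marked parent. If $x$ vanishes at the marked vertices, then for $w\in Z$,
\begin{equation*}
x_w^2\le q\sum_{z\in Z}\left(x_z-x_{\mathrm{parent}(z)}\right)^2.
\end{equation*}
Summing over $w$ and $Z$ gives $\|x\|^2\le q^2x^\top\Lap x$. By the min-max theorem, at most $N/q+1$ eigenvalues are smaller than $q^{-2}$.
\end{pf}

\begin{thm}\label{thm:lower}
For every $N$-vertex graph $G$ of average degree at most $\Delta$ and every binary $b$,
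\begin{equation*}
\log\En_T(G,b)\ge
\begin{cases}
\dfrac{\pi^2N}{\log K}-\dfrac{CN\log\log K}{\log^2K}&\mbox{if $K\ge3$},\\[10pt]
(2N-1)\log(1/K)-CN&\mbox{if $K<3$}.
\end{cases}
\end{equation*}
\end{thm}
\begin{pf}
We may assume that the system is controllable. Let $K\ge3$, and put
\begin{equation}\label{eq:qs}
q:=\lceil\log K\rceil+2,\qquad s:=\frac{N}{Tq^2},
\end{equation}
with $s=0$ if $T=\infty$. Then $q^{-2}+s\ge q^{-2}\Delta/K$. Lemmas~\ref{lem:window} and~\ref{lem:tails}, applied to $[q^{-2},q\Delta]$, give
\begin{equation*}
\log\En_T\ge\frac{\pi^2(N-2N/q-2)}{\log(4+4q^3K)}-\frac{2N}{q^2}-\log(2Nq^2).
\end{equation*}
The denominator is $\log K+O(\log\log K)$. Since $K<N$, the last term is $O(N/\log^2K)$. This proves the first case.

If $K<3$, then $K=\Delta T/N$. Take $s=N/T=\Delta/K$. The arithmetic-geometric mean inequality gives
$\prod_{j\ge2}\lambda_j\le(N\Delta/(N-1))^{N-1}\le e\Delta^{N-1}$. Using~(\ref{eq:cauchy}) with $i=1$ and $b_1^2\le N$, we obtain
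\begin{equation*}
\En_T\ge e^{-2N}\,\frac{2s}{N}\,\frac{(2s)^{2N-2}}{e^2\Delta^{2N-2}}\ge\frac{e^{-2N-2}}{N}K^{-(2N-1)}.
\end{equation*}
\end{pf}

We turn to the upper bound. The next lemma reduces a finite horizon to a discount. Comparisons of this kind are classical for exponential sums~\cite{bor95}, and we give a short proof of the version needed.

\begin{lem}\label{lem:horizon}
If the system is controllable and $6N/s\le T<\infty$, then $W^{(s)}\preceq2W_T$.
\end{lem}
\begin{pf}
Use the inner product defined by $W^{(s)}$. The squared norm of $x$ is then $\int_0^\infty(b^\top e^{-(\Lap+sI)t}x)^2dt$. The matrix $S:=e^{-3(\Lap+sI)/s}$ removes the initial part of this integral, so it is a contraction. Its eigenvalues lie in $(0,e^{-3}]$.

In a suitable orthonormal basis $S=D+R$, where $D$ is diagonal and $R$ is strictly upper triangular. Their operator norms are at most $e^{-3}$ and $2$, respectively. In the expansion of $(D+R)^{2N}$, every word containing at least $N$ factors $R$ vanishes. Each of the other words, of which there are at most $4^N$, has norm at most $2^Ne^{-3N}$. Thus $S^{2N}$ has norm at most $(8e^{-3})^N\le1/2$. The times $t\ge6N/s$ therefore contribute at most a quarter of the integral. The remaining part is at most $x^\top W_Tx$.
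\end{pf}

To use~(\ref{eq:cauchy}) we need lower bounds on eigenvector entries and eigenvalue gaps. One quantity controls both. Let $G$ be a graph with a distinguished vertex $v$, called its \emph{root}. For real $\lambda$, call a pair $(x,c)$ a \emph{$\lambda$-response} if
\begin{equation*}
(\Lap_G-\lambda I)x=ce_v.
\end{equation*}
Let $h(G)\in[1,\infty]$ be the least $h$ such that
\begin{equation}\label{def:h}
\|x\|\le h\,(|x_v|+|c|)
\end{equation}
for all real $\lambda$ and all $\lambda$-responses. If the spectrum lies in $[0,2\Delta]$ and $|\lambda|>3\Delta$, then $\|x\|\le|c|$. In bounding $h$ for such a graph, we may therefore assume $|\lambda|\le3\Delta$.

\begin{lem}\label{lem:h}
(i) If $h=h(G)$ is finite, then the Laplacian eigenvalues are simple, any two differ by at least $h^{-2}$, and every unit eigenvector $\phi$ satisfies $|\phi(v)|\ge1/h$.

(ii) If any two eigenvalues differ by at least $\gamma\in(0,1]$, and $|\phi(v)|\ge w>0$ for every unit eigenvector, then $h(G)\le4/(\gamma w)$.
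\end{lem}
\begin{pf}
(i) Taking $c=0$ gives the bound on $\phi(v)$, and hence simplicity. Between consecutive eigenvalues, put $x=(\Lap-\lambda I)^{-1}e_v$ and $Z(\lambda)=x_v$. The function $Z$ increases from $-\infty$ to $\infty$, and $Z'=\|x\|^2\le2h^2(1+Z^2)$. Integrating the derivative of $\arctan Z$ shows that the gap is at least $\pi/(2h^2)$.

(ii) Write $x=a\phi+z$, where $\phi$ belongs to an eigenvalue nearest to $\lambda$ and $z\perp\phi$. Then $\|z\|\le2|c|/\gamma$ and $|a|\le(|x_v|+\|z\|)/w$, which gives the bound.
\end{pf}

We always root $A_k$ at $\kappa$, so that $h(A_k)\le4k$. The \emph{chain} with orders $k_1,\dots,k_m$ consists of the cells $A_{k_1},\dots,A_{k_m}$, with the terminal vertex of each cell joined to the root of the next. Its root is that of the first cell. The joining edges form a matching, so its eigenvalues are at most $\max_ik_i+2$. The next lemma shows that, when the orders are nondecreasing, each cell multiplies $h$ by only a polynomial factor.

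\begin{lem}\label{lem:chain}
A chain $G$ with $20\le k_1\le\dots\le k_m\le\Delta$ satisfies $h(G)\le\Delta^{Cm}$.
\end{lem}
\begin{pf}
Put $k=k_1$, $\kappa=\lceil k/2\rceil$ and $\eta=1/(100\Delta^2)$. We prove the bound by induction on $m$, together with the following property. If $|\lambda-\nu|\le\eta$ for an integer $\nu\in[2,k-1]$, then every $\lambda$-response satisfies
\begin{equation}\label{eq:inv}
|c|\le\tfrac1{10}|x_\kappa|\quad\mbox{if $\nu\ne\kappa$},\qquad
|x_\kappa|\le\tfrac34|c|\quad\mbox{if $\nu=\kappa$}.
\end{equation}

Let $(x,c)$ be a $\lambda$-response with $|\lambda|\le3\Delta$, and put $\eps=|x_\kappa|+|c|$. Let $y$ be the restriction of $x$ to the first cell. Let $x'$ be its restriction to the remaining chain $G'$, whose root we call $v$. With $c':=y_k-x_v$, we have
\begin{equation}\label{eq:split}
(\Lap_{A_k}-\lambda I)y=ce_\kappa-c'e_k,\qquad(\Lap_{G'}-\lambda I)x'=c'e_v.
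\end{equation}
If $m=1$, omit the second equation and put $c'=x_v=0$. It suffices to prove~(\ref{eq:inv}) and
\begin{equation}\label{eq:step}
\|y\|+|c'|+|x_v|\le\Delta^C\eps,
\end{equation}
because~(\ref{eq:step}) implies $h(G)\le\Delta^C(1+h(G'))$ when $m\ge2$.

First suppose that $\lambda$ is at distance more than $\eta$ from every local eigenvalue of $A_k$. The local eigenvectors vanish at $k$, so the projection $z$ of $y$ onto their span satisfies $\|z\|\le|c|/\eta$. The vector $y-z$ has the constant value $a=y_\kappa-z_\kappa$ on $\{2,\dots,k-1\}$, and $|a|\le\eps/\eta$. In the first equation of~(\ref{eq:split}), take the sum of rows $2,\dots,k-1$, then row $1$, and then row $k$. This gives
\begin{align*}
y_1&=(1-\lambda)a-c/(k-2),\\
y_k&=(k-1-\lambda)y_1-(k-2)a,\\
c'&=y_1-(1-\lambda)y_k.
\end{align*}
These identities prove~(\ref{eq:step}) in this case.

Now suppose $|\lambda-\nu|\le\eta$ for an integer $\nu\in[2,k-1]$. Then $\lambda$ is at distance at least $0.99$ from every eigenvalue of $A_k$ other than $\nu$. Only $\phi_0,\phi_1,\phi_k$ are nonzero at vertex $k$, so $y_k=gc-g_kc'$, where by~(\ref{eq:anti})
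\begin{align*}
g&:=\sum_{\mu\in\{0,1,k\}}\frac{\phi_\mu(k)\phi_\mu(\kappa)}{\mu-\lambda}=\frac1{\lambda(\lambda-1)(k-\lambda)},\\
g_k&:=\sum_{\mu\in\{0,1,k\}}\frac{\phi_\mu(k)^2}{\mu-\lambda}.
\end{align*}
We have $0<g\le1$, $|g_k|\le2$ and $g_k\ge-1/(\lambda-1)$. We claim that
\begin{equation}\label{eq:load}
\max\{|c'|,|x_v|\}\le8g|c|.
\end{equation}
This is trivial if $m=1$. Otherwise $gc=x_v+(1+g_k)c'$, and~(\ref{eq:inv}) applies to $G'$ because $\nu\le k_2-1$. If $\nu\ne\lceil k_2/2\rceil$, then $|c'|\le|x_v|/10$, and so $g|c|\ge0.7|x_v|$. If $\nu=\lceil k_2/2\rceil$, then $\nu\ge10$ and $1+g_k\ge7/8$. In that case $|x_v|\le3|c'|/4$, and so $g|c|\ge|c'|/8$. Both alternatives give~(\ref{eq:load}).

If $\nu\ne\kappa$, write $y=a\phi_\nu+z$ with $z\perp\phi_\nu$. By~(\ref{eq:split}) and~(\ref{eq:load}), $\|z\|\le10|c|$. Hence $|a\phi_\nu(\kappa)|\le|x_\kappa|+10|c|$, and~(\ref{eq:step}) follows from $|\phi_\nu(\kappa)|\ge1/k$. Moreover $(\nu-\lambda)a=c\phi_\nu(\kappa)$, so
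\begin{equation*}
|c|\le\eta k^2\left(|x_\kappa|+10|c|\right).
\end{equation*}
Since $\eta k^2\le1/100$, this proves the first part of~(\ref{eq:inv}).

If $\nu=\kappa$, then $\nu$ is not an eigenvalue of $A_k$. Thus $\|y\|\le10|c|$, and~(\ref{eq:step}) holds. Also
\begin{equation*}
x_\kappa=g_\kappa c-gc',\qquad g_\kappa:=\sum_\mu\frac{\phi_\mu(\kappa)^2}{\mu-\lambda},
\end{equation*}
where the sum runs over all eigenvalues of $A_k$. The weights $\phi_\mu(\kappa)^2$ sum to one, and those at $\kappa-1$ and $\kappa+1$ are each at least $1/6$. Therefore
\begin{equation*}
|g_\kappa|\le\frac{5}{6\cdot0.99}-\frac1{6\cdot1.01}<0.7.
\end{equation*}
Here $g\le1/100$, so~(\ref{eq:load}) gives $|x_\kappa|\le(0.7+8g^2)|c|\le3|c|/4$. This completes the induction.
\end{pf}

We next need operations that enlarge a graph while adding little to its diameter. The composite graph $A_k\circ G$ consists of $k$ copies of $G$ whose roots are interconnected as the vertices of $A_k$. Its root is the root of copy $\kappa$. This is the rooted product of~\cite{god78}, and the following lemma is a quantitative form of the controllability assertion in~\cite[Theorem~3.4]{hsu18}.

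\begin{lem}\label{lem:comp}
For $k\ge2$, $h(A_k\circ G)\le7k^2h(G)$.
\end{lem}
\begin{pf}
Let $(x,c)$ be a $\lambda$-response. Let $x^{(j)}$ be the restriction of $x$ to copy $j$, and let $y_j$ be its value at the root $v$ of that copy. Then
\begin{equation*}
(\Lap_G-\lambda I)x^{(j)}=f_je_v,\qquad f:=ce_\kappa-\Lap_{A_k}y.
\end{equation*}
Symmetry of $\Lap_G$ gives $f_iy_j=f_jy_i$. If $y\ne0$, it follows that $f=-\mu y$ for some real $\mu$, and so $(y,c)$ is a $\mu$-response of $A_k$. Hence $\|y\|\le4k(|y_\kappa|+|c|)$, which also holds if $y=0$. Finally, $\|f\|\le|c|+k\|y\|$ and $\|x\|\le h(G)(\|y\|+\|f\|)$. These inequalities give the result.
\end{pf}

To \emph{append a vertex} to a rooted graph, join a new vertex to the root and make it the new root, as in~\cite{hsu19}. To \emph{append a fan}, take a path $w_1,\dots,w_\ell$ with $\ell\ge6$ even, and a hub adjacent to all its vertices. Join $w_\ell$ to the old root and make $w_1$ the new root. To \emph{append $r$ vertices}, append single vertices $r$ times if $r\le6$. If $r\ge7$, append a fan with $\ell=2\lfloor(r-1)/2\rfloor$, followed by one vertex if $r$ is even. In all cases the new root has degree at most $2$, and is within distance $6$ of the old root and of every new vertex.

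\begin{lem}\label{lem:append}
Suppose $G^+$ is obtained from $G$ by appending $r\ge1$ vertices, and has maximum degree at most $\Delta$. Then $h(G^+)\le\Delta^{Cr}h(G)$.
\end{lem}
\begin{pf}
It suffices to treat one vertex and one fan. Let $(x,c)$ be a $\lambda$-response of $G^+$ with $|\lambda|\le3\Delta$. Let $y_1$ be its value at the new root, let $v$ be the old root, and put $\eps=|y_1|+|c|$.

For one vertex, $x_v=(1-\lambda)y_1-c$. The restriction of $x$ to $G$ is a response with coefficient $c'=y_1-x_v$. Both $x_v$ and $c'$ are $O(\Delta\eps)$, as required.

For a fan, let $y_i$ be the value at $w_i$, let $a$ be the value at the hub, and put $\mu=\lambda-1$. The equations at $w_1,\dots,w_{\ell-1}$ are
\begin{equation*}
y_2=(1-\mu)y_1-a-c,\qquad y_{i+1}=(2-\mu)y_i-y_{i-1}-a\quad(2\le i<\ell).
\end{equation*}
Thus $|y_i-af_i|\le\Delta^{C\ell}\eps$ and $|f_i|\le\Delta^{C\ell}$, where
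\begin{equation*}
f_1=0,\qquad f_2=-1,\qquad f_{i+1}=(2-\mu)f_i-f_{i-1}-1.
\end{equation*}
The equation at the hub is $(\ell-\lambda)a=\sum_iy_i$. It gives
\begin{equation}\label{eq:tau}
|\tau(\mu)a|\le\Delta^{C\ell}\eps,\qquad\tau(\mu):=\ell-1-\mu-\sum_{i=1}^\ell f_i.
\end{equation}

We show that $\tau\ge1$ on the real line. The polynomials $\psi_i=1+\mu f_i$ satisfy $\psi_1=1$, $\psi_2=1-\mu$ and $\psi_{i+1}=(2-\mu)\psi_i-\psi_{i-1}$. For $\mu=2-2\cos\theta$, they equal $\cos((i-\frac12)\theta)/\cos(\theta/2)$, and their sum is $\sin\ell\theta/\sin\theta$. Let $P_j$ denote the Chebyshev polynomial of the second kind of degree $j$. We obtain
\begin{equation*}
\tau(\mu)=\ell-1-\mu+\frac{\ell-P_{\ell-1}(1-\mu/2)}{\mu}.
\end{equation*}
The fraction is nonnegative for $\mu<0$ and for $0<\mu\le4$. By continuity, $\tau(\mu)\ge\ell-5$ for all $\mu\le4$. If $\mu>4$, then, since $\ell$ is even,
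\begin{equation*}
-P_{\ell-1}(1-\mu/2)\ge P_3(\mu/2-1)=(\mu-2)^3-2(\mu-2)\ge\mu(\mu-4).
\end{equation*}
Again $\tau(\mu)\ge\ell-5\ge1$.

By~(\ref{eq:tau}), all values on the fan are at most $\Delta^{C\ell}\eps$ in absolute value. The equation at $w_\ell$ gives the same bound for $c'=y_\ell-x_v$, and hence for $x_v$. Applying~(\ref{def:h}) to $G$ completes the proof.
\end{pf}

We can now construct the graph for given $N$, $\Delta$ and $T$. Fix a sufficiently large absolute constant $K_0$; later constants may depend on it. Put
\begin{equation*}
(d,n_*):=\begin{cases}(2,\,2)&\mbox{if $\Delta\le K_0$},\\(\lfloor\sqrt\Delta\rfloor,\,\Delta/2)&\mbox{if $\Delta>K_0$}.\end{cases}
\end{equation*}
Start with $n=N$. While $n>n_*$, take $k=\min\{d,\lceil n/n_*\rceil\}$, write $n=kn'+r$ with $1\le r\le k$, and replace $n$ by $n'$. Every step except possibly the last uses $k=d$, and every step gives $n'\ge n_*/2-1$. Reading the steps backwards, we obtain
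\begin{equation*}
N_0=n,\qquad N_j=d_jN_{j-1}+r_j\quad(1\le j\le J),\qquad N_J=N,
\end{equation*}
where $2\le d_j\le d$, $1\le r_j\le d_j$ and $J\le1+\log N/\log d$. The final value $n$ is $1$ or $2$ if $\Delta\le K_0$, and lies in $[\Delta/5,\Delta/2]$ otherwise.

The core $G_0$ has $n$ vertices. If $K\le K_0$, let $G_0=A_n$ and $m=1$. If $K>K_0$, put
\begin{equation}\label{def:m}
m:=\left\lfloor\frac{K}{\log^5K}\right\rfloor,\qquad\beta:=\frac{n-1}{1+\frac12+\dots+\frac1m}.
\end{equation}
Round each of $\beta,\beta/2,\dots,\beta/m$ up or down so that their sum is $n-1$. Since $K_0$ is large, $m\ge2$ and all these integers are at least $20$. Form the chain with these orders arranged in nondecreasing order. Let $G_0$ be this chain together with one dominating vertex, keeping the root of the chain.

For $1\le j\le J$, obtain $G_j$ by appending $r_j$ vertices to $A_{d_j}\circ G_{j-1}$. The required graph is $G:=G_J$. Let $M_j:=d_{j+1}\cdots d_J$ be the number of copies of $G_j$ in $G$, and put $M:=M_0$. Then $Mn\le N$, $M_j\le2^{-j}M$ and $J\le M$.

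\begin{lem}\label{lem:geom}
The graph $G$ has $N$ vertices, maximum degree at most $\Delta$, and diameter at most $C\log N/\log\Delta$. Moreover,
\begin{equation}\label{eq:hG}
h(G_j)\le\Delta^{C(m+jd)}\qquad(0\le j\le J).
\end{equation}
\end{lem}
\begin{pf}
Each step changes the root. Thus a vertex gains edges as the root of a copy in at most one step, and it gains at most $d$ of them. If $\Delta\le K_0$, such a vertex previously had degree at most $1$, and all degrees are at most $3$. Otherwise all degrees are at most $\Delta/2+d\le\Delta$. The largest distance from the root is at most $2$ in $G_0$, and grows by at most $8$ in each step. The diameter is therefore at most $4+16J$.

If $K\le K_0$, then $h(G_0)\le4n$. If $K>K_0$, let $0=\mu_1<\dots<\mu_{n-1}$ be the eigenvalues of the chain. Those of $G_0$ are
\begin{equation}\label{eq:cone}
0,\quad\mu_2+1,\ \dots,\ \mu_{n-1}+1,\quad n.
\end{equation}
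The middle eigenvectors are those of the chain, extended by zero. The other two unit eigenvectors have root entries of absolute value at least $1/n$. Also $\mu_{n-1}\le n-2$, because the chain has at least two cells of order at least $20$. Lemmas~\ref{lem:h} and~\ref{lem:chain} now give $h(G_0)\le\Delta^{Cm}$. Lemmas~\ref{lem:comp} and~\ref{lem:append} yield~(\ref{eq:hG}).
\end{pf}

In particular, $G$ is controllable from its root. A bound on its smallest eigenvalue gap is not enough to estimate~(\ref{eq:cauchy}), so we also bound the number of eigenvalues that can be close together. Define a function on $[0,\infty)$ by
\begin{equation*}
\rho(x):=\begin{cases}\min\{m,\beta/x\}&\mbox{if $K>K_0$},\\\mathbf{1}_{[0,n]}(x)&\mbox{if $K\le K_0$},\end{cases}
\end{equation*}
and extend it by zero to $x<0$.

\begin{lem}\label{lem:count}
For every interval $\mathcal{I}$ and every Laplacian eigenvalue $\lambda_i$ of $G$,
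\begin{gather}
\Cnt_G(\mathcal{I})\le M\int_{\mathcal{I}}\rho(x)\,dx+CMm,\label{eq:macro}\\
\sum_{j\ne i}\log^+\frac1{|\lambda_i-\lambda_j|}\le CM\left(m\log(2m)+d\right)\log\Delta.\label{eq:micro}
\end{gather}
\end{lem}
\begin{pf}
The number of vertices outside the copies of $G_j$ is $\sum_{l>j}M_lr_l\le\sum_{l>j}M_{l-1}\le2M_j$. The edges outside these copies meet only those vertices and the $M_j$ roots, so their Laplacian has rank at most $3M_j$. Hence
\begin{equation}\label{eq:cut}
\Cnt_G(\mathcal{I})\le M_j\left(\Cnt_{G_j}(\mathcal{I})+5\right).
\end{equation}

If $K\le K_0$, the eigenvalues of $G_0$ are distinct integers in $[0,n]$, and~(\ref{eq:macro}) follows. Let $K>K_0$. After a shift by $1$, the eigenvalues of the cell obtained from $\beta/l$ are distinct integers in $[0,\beta/l+2]$. At most $|\mathcal{I}\cap[0,\beta/l]|+3$ of them lie in $\mathcal{I}$. Since $\sum_{l\le m}\mathbf{1}_{[0,\beta/l]}\le\rho$, restoring the $m-1$ joining edges and using~(\ref{eq:cone}) gives $\Cnt_{G_0}(\mathcal{I})\le\int_{\mathcal{I}}\rho+Cm$. Now~(\ref{eq:cut}) proves~(\ref{eq:macro}).

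The left side of~(\ref{eq:micro}) equals $\int_0^\infty Q(t)\,dt$, where
\begin{equation*}
Q(t):=\#\{j\ne i:|\lambda_i-\lambda_j|<e^{-t}\}.
\end{equation*}
By Lemmas~\ref{lem:h}, \ref{lem:chain} and~\ref{lem:geom}, we can choose $t_0=C\log\Delta$ with two properties. The eigenvalue gaps of any $\ell$ consecutive cells of the chain exceed $2e^{-\ell t_0}$, and those of $G_j$ exceed $2e^{-(m+jd)t_0}$.

For all $t\ge0$, (\ref{eq:macro}) gives $Q(t)\le CMm$. Suppose $t\ge\ell t_0$ with $1\le\ell<m$. Cut the chain into $\lceil m/\ell\rceil$ pieces of at most $\ell$ cells. Each piece has at most one eigenvalue in an interval of length $2e^{-t}$. Restoring the cut edges and using~(\ref{eq:cone}) and~(\ref{eq:cut}), we get $Q(t)\le CMm/\ell$.

If $t\ge(m+jd)t_0$ with $0\le j\le J$, then~(\ref{eq:cut}) gives $Q(t)\le6M_j\le6\cdot2^{-j}M$. Finally, $Q(t)=0$ for $t\ge(m+Jd)t_0$. Consequently,
\begin{equation*}
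\int_0^\infty Q(t)\,dt\le CMmt_0\Bigl(1+\sum_{1\le\ell<m}\frac1\ell\Bigr)+6Mdt_0\sum_{j\ge0}2^{-j},
\end{equation*}
which proves~(\ref{eq:micro}).
\end{pf}

\begin{thm}\label{thm:upper}
For all integers $3\le\Delta<N$ and all $0<T\le\infty$, the graph $G$ constructed above has $N$ vertices, maximum degree at most $\Delta$ and diameter at most $C\log N/\log\Delta$. With the input connected only to its root $v$,
\begin{equation*}
\log\En_T(G,e_v)\le
\begin{cases}
\dfrac{\pi^2N}{\log K}+\dfrac{CN\log\log K}{\log^2K}&\mbox{if $K\ge3$},\\[10pt]
(2N-1)\log(1/K)+CN&\mbox{if $K<3$}.
\end{cases}
\end{equation*}
\end{thm}
\begin{pf}
In view of Lemma~\ref{lem:geom}, only the energy remains to be estimated. The graph is the same for all $T\ge N$, so we may assume $T\le N$. Put $s=6N/T=6\Delta/K$. Lemmas~\ref{lem:horizon} and~\ref{lem:h}, together with~(\ref{eq:cauchy}), give
\begin{equation*}
\En_T\le4N(2\Delta+s)\,h(G)^2\max_ie^{2U_i}.
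\end{equation*}
Using~(\ref{eq:hG}), $J\le M$ and $N\le M(n+2)$, we obtain
\begin{equation}\label{eq:EU}
\log\En_T\le2\max_iU_i+\log(4+12/K)+CM(m+d)\log\Delta.
\end{equation}

Suppose $F\ge0$ is a bounded function on $[0,\infty)$ whose superlevel sets are intervals. Integrating~(\ref{eq:macro}) over these sets gives
\begin{equation}\label{eq:layer}
\sum_jF(\lambda_j)\le M\int_0^\infty F(x)\rho(x)\,dx+CMm\sup F.
\end{equation}

Let $K>K_0$. Fix $i$ and take
\begin{equation*}
F(x)=\log\frac{\lambda_i+x+2s}{\max\{1,|\lambda_i-x|\}}.
\end{equation*}
This function is nonnegative, since $s\ge6$. It increases up to $x=\lambda_i+1$ and decreases afterwards, and $\sup F\le C\log\Delta$. Observe that $\rho(x)\le(\beta+ms)/(x+s)$. With $a=\lambda_i+s$ and $y=x+s$, it follows that
\begin{equation*}
\int_0^\infty F\rho\,dx\le(\beta+ms)\int_0^\infty\log\frac{a+y}{|a-y|}\,\frac{dy}{y}=\frac{\pi^2}{2}(\beta+ms).
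\end{equation*}
The quantity $U_i$ is at most $\sum_jF(\lambda_j)$ plus the left side of~(\ref{eq:micro}). Therefore~(\ref{eq:EU}) and~(\ref{eq:layer}) give
\begin{equation}\label{eq:final}
\log\En_T\le\pi^2M\beta+CM\left(ms+m\log^2\Delta+d\log\Delta\right).
\end{equation}
By~(\ref{def:m}) and $Mn\le N$,
\begin{equation*}
M\beta\le\frac{N}{\log(m+1)}\le\frac{N}{\log K-5\log\log K}.
\end{equation*}
Since $M\le5N/\Delta$ and $K_0<K\le\Delta$, we also have
\begin{equation*}
Mms\le\frac{30N}{\log^5K},\qquad
Mm\log^2\Delta\le\frac{5N}{\log^3K},\qquad
Md\log\Delta\le\frac{CN}{\log^2K}.
\end{equation*}
The middle inequality uses the fact that $x/\log^2x$ increases for large $x$. Substitution in~(\ref{eq:final}) proves the theorem for $K>K_0$.

Let $K\le K_0$. Now $m=1$, $\rho\le1$ and $M\Delta\le CN$. Take
\begin{equation*}
F(x)=\log^+\frac{\Delta}{\max\{1,|\lambda_i-x|\}},
\end{equation*}
which has supremum $\log\Delta$ and integral at most $2\Delta$. By~(\ref{eq:layer}) and~(\ref{eq:micro}),
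\begin{equation*}
\sum_{j\ne i}\log\frac{\Delta}{|\lambda_i-\lambda_j|}\le2M\Delta+CMd\log\Delta\le CN.
\end{equation*}
As $\lambda_i+\lambda_j+2s\le(4+12/K)\Delta$, we get $U_i\le(N-1)\log(4+12/K)+CN$. Hence~(\ref{eq:EU}) gives
\begin{equation*}
\log\En_T\le(2N-1)\log(4+12/K)+CN.
\end{equation*}
This is the required bound both for $K<3$ and for $3\le K\le K_0$.
\end{pf}

\begin{cor}\label{cor:law}
Formula~(\ref{eq:law}) holds for all $3\le\Delta<N$ and $0<T\le\infty$. It remains valid if the input is restricted to one vertex and the diameter to at most $C\log N/\log\Delta$. Along any sequence with $N\to\infty$, we have $\log\En^*=o(N)$ if and only if $K\to\infty$.
\end{cor}
\begin{pf}
The first two assertions, and the sufficiency of $K\to\infty$, follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. Suppose $K\le K_1$ along a subsequence, where $K_1$ is a large fixed integer. Increasing $\Delta$ or $T$ cannot increase $\En^*$. When $N>K_1$, they can be increased until $K=K_1$. Theorem~\ref{thm:lower} then gives $\log\En^*\ge N/\log K_1$.
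\end{pf}

The harmonic cell orders produce vertices of widely different degrees. The last theorem shows that every optimal design must do the same.

\begin{thm}\label{thm:zipf}
Consider a sequence of parameters with $K\to\infty$. Suppose that $N$-vertex graphs of average degree at most $\Delta$, with binary input vectors, satisfy
\begin{equation*}
\log\En_T\le(\pi^2+o(1))\frac{N}{\log K}.
\end{equation*}
Then, for every fixed $\theta\in(0,1)$, the fraction of vertices of degree at least $\Delta K^{-\theta}$ tends to $\theta$.
\end{thm}
\begin{pf}
Put $\xi=\Delta K^{-\theta}$, and take $q$ and $s$ from~(\ref{eq:qs}). Lemma~\ref{lem:window} with zero discount shows that at most $(\theta+o(1))N$ eigenvalues lie in $[\xi,q\Delta]$. Since $(\xi+s)/(q^{-2}+s)\le1+q^2K^{1-\theta}$, the same lemma with discount $s$ shows that at most $(1-\theta+o(1))N$ lie in $[q^{-2},\xi]$. By Lemma~\ref{lem:tails}, only $o(N)$ eigenvalues lie outside these two intervals. Thus
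\begin{equation}\label{eq:logunif}
\Cnt_G([\xi,\infty))=(\theta+o(1))N.
\end{equation}
This holds for every fixed $\theta\in(0,1)$. By monotonicity, it remains true with $2\xi$ or $\xi/2$ in place of $\xi$.

Let $V$ be the set of vertices of degree at least $\xi$. From $\Lap\preceq2\mathcal{D}$ we get $\Cnt_G([2\xi,\infty))\le|V|$. On the other hand, the principal submatrix of $\mathcal{D}^{-1/2}\mathcal{A}\mathcal{D}^{-1/2}$ indexed by $V$ has squared Frobenius norm
\begin{equation*}
\sum_{v\in V}\ \sum_{w\in V,\,w\sim v}\frac1{\deg(v)\deg(w)}\le\frac N\xi.
\end{equation*}
At most $4N/\xi$ of its eigenvalues exceed $1/2$. Hence there is a subspace of vectors supported on $V$, of dimension at least $|V|-4N/\xi$, on which
\begin{equation*}
x^\top\Lap x\ge\tfrac12x^\top\mathcal{D}x\ge\tfrac12\xi\|x\|^2.
\end{equation*}
Therefore $|V|\le\Cnt_G([\xi/2,\infty))+4N/\xi$. Since $\xi\ge K^{1-\theta}\to\infty$, the result follows from~(\ref{eq:logunif}).
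\end{pf}

\begin{exmp}
Consider the graphs of~\cite{hsu19}, which are chains of identical cells $A_k$, $k\ge2$, with at most one appended vertex. They include the path and the antiregular graph. Each cell has $\lfloor k/2\rfloor$ eigenvalues above $k/2$, and the joining edges form a matching. So at least $(N-1)/3$ eigenvalues of the whole graph lie in $[k/2,2k]$. Lemma~\ref{lem:window} gives
\begin{equation*}
\log\En_T\ge\frac{\pi^2N}{3\log16}-O(\log N)\ge1.18N-O(\log N)
\end{equation*}
for every $k$, every $T$ and every binary input vector.

Now let $T\ge N$. For $\Delta=N-1$, Theorem~\ref{thm:upper} gives a graph of bounded diameter with $\log\En_T=(\pi^2+o(1))N/\log N$, and no graph has a smaller leading term. For $\Delta=3$, it gives a tree of diameter $O(\log N)$ with $\log\En_T=O(N)$, which is the optimal order for that degree.
\end{exmp}

\section{Conclusions and Future Works}
We have determined the asymptotically least worst-case energy with which one input can steer an undirected and unweighted consensus network. The degree bound and the horizon enter through the single parameter $K=\Delta\min\{1,T/N\}$. For large $K$, the optimal exponent is $\pi^2N/\log K$ to leading order. It is attained by interconnecting antiregular graphs of harmonically varying orders, with a diameter of the least possible order, and it forces a log-uniform degree distribution.

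The results are asymptotic. We have not optimized the absolute constants, and we make no claim that the construction is best for small networks. When $K$ stays bounded and bounded away from zero, the logarithm of the optimal energy has order $N$ for large $N$, but its coefficient is not determined here. The case $\Delta=3$ and $T=\infty$ is a natural first problem. It would also be useful to know whether the factor $\log\log K$ in~(\ref{eq:law}) is necessary, whether the optimal exponent is compatible with diameter $(1+o(1))\log N/\log(\Delta-1)$ when this quantity is large, and how the optimum changes when the number of inputs grows with $N$.

\end{document}
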